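\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\SD}{\mathcal{SD}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\hs}{^\mathrm{hs}}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{\textbf{Part #1: #2.}}}

\title{Halfspace medians under $\alpha$-symmetry: An elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

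\begin{abstract}
\citet{BN} proved that the halfspace median of an $\varepsilon$-contaminated sample from an $\alpha$-symmetric distribution has error of order $\varepsilon+\sqrt{d/n}+\sqrt{\log(1/\delta)/n}$ in the conjugate norm. We give a short proof of this theorem, with smaller constants. Earlier arguments import the sharp Vapnik--Chervonenkis inequality. Ours uses neither the VC dimension nor a packing theorem; a single application of Helly's theorem replaces both. We also obtain brief proofs of the accompanying results for scatter. The scatter halfspace median is identified by averaging over sign vectors, and the $\alpha$-scatter median by testing on eigenvectors.
\end{abstract}

\noindent\textbf{MSC classes:} 62G35; 62H12; 60E15

\section{Introduction: Halfspace medians and their concentration}

A multivariate median should remain accurate when the dimension is large and a part of the data is corrupted. A classical candidate comes from the \emph{halfspace depth} (\textbf{HD}) of \citet{Tukey} and \citet{DG}. For a point $\vec x\in\R^d$ and a random vector $\vec X\sim P$, this depth is
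\[
\D(\vec x;P)=\inf_{\vec u\neq\vec 0}\prob\left(\inner{\vec X,\vec u}\geq\inner{\vec x,\vec u}\right).
\]
Its maximizers form a compact convex set, whose barycenter $\vec\mu\hs$ is the \emph{halfspace median}. For a positive definite matrix $\mat\Sigma$, the corresponding notion is the \emph{scatter halfspace depth} (\textbf{sHD})
\begin{equation}\label{eq:shd}
\SD(\mat\Sigma;P)=\inf_{\vec u\neq\vec 0}\min\left\{\prob\left(\abs{\inner{\vec X-\vec\mu\hs,\vec u}}\leq\sqrt{\vec u\T\mat\Sigma\vec u}\right),\prob\left(\abs{\inner{\vec X-\vec\mu\hs,\vec u}}\geq\sqrt{\vec u\T\mat\Sigma\vec u}\right)\right\}.
\end{equation}

\citet{CGR} established the minimax optimality of the deepest point and the deepest matrix in contaminated elliptical models. \citet[Theorem~4]{BN} carried the upper bound for location over to all $\alpha$-symmetric distributions, and that theorem is our main subject. Their proof separates the clean observations from the outliers, conditions on this separation, and controls the ratio of the two random sample sizes. The shortest route known to us is that of \citet[Theorems~2 and~3]{ZJS}, who transfer a maximum bias calculation \citep{CT} to the sample. The connection with maximum bias is also studied by \citet{AR}.

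In both proofs, the rate $\sqrt{d/n}$ comes from a quoted bound on the empirical process indexed by halfspaces. The standard derivation of that bound passes through Radon's theorem, the Sauer--Shelah lemma, a packing theorem of \citet{Dudley} or \citet{Haussler}, and chaining along nets; see \citet{DL}. We replace the first three steps by one observation: the widest separation of labeled points in $\R^d$ is determined by $d+1$ of them. What remains of chaining is a single telescoping sum. The conditioning on the outliers is not needed either.

Section~\ref{sec:prelim} fixes the setting and states the facts that we quote. Section~\ref{sec:loc} contains the complete proof of the location theorem. In Sections~\ref{sec:scatter} and~\ref{sec:alpha} we treat the scatter results of \citet[Theorems~7 and~11]{BN}. The numbering refers to the arXiv version of their paper.

\smallskip\noindent\textbf{Notations.} Vectors are set in bold, so $X_1$ is the first coordinate of $\vec X$, while $\vec X_1,\dots,\vec X_n$ is a random sample with empirical distribution $\widehat P_n$. We write $\vec e_i$ for the coordinate vectors, $\mat I$ for the identity matrix, and $\mathcal H$ for the family of all open and all closed halfspaces in $\R^d$. For $\delta\in(0,1)$, put
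\[
r=r(n,d,\delta)=40\sqrt{\frac dn}+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]

\section{Preliminaries on $\alpha$-symmetry and two classical tools}\label{sec:prelim}

Let $0<\alpha\leq\infty$ and $\norm{\vec u}_\alpha=(\sum_i\abs{u_i}^\alpha)^{1/\alpha}$, read as $\max_i\abs{u_i}$ for $\alpha=\infty$. The distribution $P$ of $\vec X$ is \emph{$\alpha$-symmetric} if
\begin{equation}\label{eq:proj}
\inner{\vec X,\vec u}\ \text{has the same distribution as}\ \norm{\vec u}_\alpha X_1\quad\text{for every }\vec u\in\R^d.
\end{equation}
We keep the standing assumption of \citet{BN} on such distributions:
\begin{itemize}
\item[$(\mathsf A_1)$] $d\geq2$ and $P(\{\vec 0\})=0$.
\end{itemize}
It makes the distribution function $F$ of $X_1$ continuous \citep[Theorem~II.2.3]{Mis}, so $F(0)=1/2$ by symmetry.

The conjugate index is $\beta=\infty$ for $\alpha\leq1$, and is given by $1/\alpha+1/\beta=1$ otherwise. For every $\vec x\neq\vec 0$ there is $\vec u$ with $\norm{\vec u}_\alpha=1$ and $\inner{\vec x,\vec u}=\norm{\vec x}_\beta$. Indeed, take a suitable $\pm\vec e_i$ if $\alpha\leq1$, and $u_i$ proportional to $\operatorname{sign}(x_i)\abs{x_i}^{\beta-1}$ otherwise. Hence~\eqref{eq:proj} gives
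\begin{equation}\label{eq:depth}
\D(\vec 0;P)=1/2,\qquad \D(\vec x;P)\leq1-F(\norm{\vec x}_\beta)\quad\text{for all }\vec x\in\R^d.
\end{equation}

We use two general results.
\begin{itemize}
\item \emph{Helly's theorem} \citep{Helly}. If finitely many convex sets in $\R^k$ have no common point, then some $k+1$ or fewer of them have no common point.
\item \emph{The bounded differences inequality} \citep{McD}. If $Z$ is a function of independent random variables, and changing the $i$-th of them changes $Z$ by at most $c_i$, then $\prob(Z>\E Z+t)\leq\exp(-2t^2/\sum_ic_i^2)$ for $t>0$.
\end{itemize}
The latter includes Hoeffding's bound: for $\vec s$ uniform on $\{-1,1\}^n$ and a fixed $\vec a\neq\vec 0$,
\begin{equation}\label{eq:hoeffding}
\prob\left(\inner{\vec s,\vec a}>t\norm{\vec a}_2\right)\leq e^{-t^2/2}.
\end{equation}

\section{Location halfspace median of a contaminated sample}\label{sec:loc}

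\subsection{Concentration inequality for halfspaces}

A solvable system of finitely many inequalities $\inner{\vec w,\vec b_i}\geq1$ in the unknown $\vec w\in\R^k$ has a unique solution of least Euclidean norm. We call it the \emph{shortest solution}.

\begin{lemma}\label{lem:helly}
The shortest solution of such a system is also the shortest solution of a subsystem of at most $k$ inequalities.
\end{lemma}

\begin{proof}
Let $\vec w$ be the shortest solution. The halfspaces given by the inequalities and the ball $\{\vec v\colon\norm{\vec v}_2<\norm{\vec w}_2\}$ have no common point. Helly's theorem selects at most $k+1$ of these sets with no common point. The ball is among them, because all the others contain $\vec w$.
\end{proof}

\begin{lemma}\label{lem:halfspaces}
For a random sample of size $n$ from any distribution $P$ on $\R^d$, the deviation $\Delta=\sup_{H\in\mathcal H}|\widehat P_n(H)-P(H)|$ is at most $r$ with probability at least $1-\delta$.\footnote{The indicator of each $H\in\mathcal H$ is a pointwise limit of indicators of halfspaces with rational coefficients, so the suprema over $\mathcal H$ considered here are measurable.}
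\end{lemma}

The idea is to reconstruct the worst halfspace from its labels at $m$ randomly chosen observations. Lemma~\ref{lem:helly} shows both that there are few possible reconstructions and that they are accurate.

\begin{proof}
One observation changes $\Delta$ by at most $1/n$. By the bounded differences inequality, it suffices to prove $\E\Delta\leq40\sqrt{d/n}$.

\proofpart{1}{Random signs}
Let $f_H$ equal $1$ on $H$ and $-1$ elsewhere. Take an independent copy $(\vec X_i')$ of the sample and an independent $\vec s$ uniform on $\{-1,1\}^n$. Since $\mathcal H$ is closed under complements, $2n\Delta=\sup_H\sum_i(f_H(\vec X_i)-\E f_H(\vec X_i'))$. Jensen's inequality and the exchange of $\vec X_i$ with $\vec X_i'$ whenever $s_i=-1$ give
\[
2n\,\E\Delta\leq\E\sup_H\sum_{i=1}^ns_i\left(f_H(\vec X_i)-f_H(\vec X_i')\right)\leq2\,\E\sup_H\sum_{i=1}^ns_if_H(\vec X_i).
\]
From now on the sample is fixed. For each $\vec s$, choose a vector of labels $\vec y=(f_H(\vec X_i))_{i=1}^n$ attaining the last supremum. We have to show that $\E\inner{\vec s,\vec y}\leq40\sqrt{dn}$.

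\proofpart{2}{Reconstruction of the labels}
Put $k=d+1$ and $\vec z_i=(\vec X_i,1)\in\R^k$. The labels come from a halfspace, whose boundary can be shifted to avoid the sample without changing them. After rescaling, we see that the system
\[
\inner{\vec w,y_i\vec z_i}\geq1,\qquad i=1,\dots,n,
\]
is solvable. Draw indices $I_1,I_2,\dots$ uniformly from $\{1,\dots,n\}$, independently of each other and of $\vec s$. Let $\vec w_m$ be the shortest solution of the inequalities numbered $I_1,\dots,I_m$. Let $\vec g_m\in\{-1,1\}^n$ list the signs of $\inner{\vec w_m,\vec z_i}$, with zero counted as positive. For $m\geq k$, we have the following.
\begin{itemize}
\item[$(\mathsf L_1)$] \emph{Given the indices, $\vec g_m$ takes at most $(2em/k)^k$ values as $\vec s$ varies.}

By Lemma~\ref{lem:helly}, $\vec w_m$ is determined by a choice of at most $k$ of the $2m$ vectors $\pm\vec z_{I_1},\dots,\pm\vec z_{I_m}$. The number of choices is $\sum_{j\leq k}\binom{2m}{j}\leq(2em/k)^k$.

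\item[$(\mathsf L_2)$] \emph{$\E\norm{\vec g_m-\vec y}_2^2\leq4nk/m$.}

Fix $\vec s$. By Lemma~\ref{lem:helly}, among the first $m+1$ draws there are at most $k$ whose individual omission changes the shortest solution. The draws are exchangeable, so $\prob(\vec w_m\neq\vec w_{m+1})\leq k/(m+1)$. If $\vec w_m=\vec w_{m+1}$, then $\vec g_m$ agrees with $\vec y$ at the coordinate $I_{m+1}$, which is uniform and independent of $\vec g_m$. Thus, the expected number of disagreements is at most $nk/(m+1)$, and each adds $4$ to the squared distance.
\end{itemize}

\proofpart{3}{Summation}
Set $\vec v_0=\vec 0$, and for $j\geq1$ set $\vec v_j=\vec g_{4^jk}$ and $\vec a_j=\vec v_j-\vec v_{j-1}$. By $(\mathsf L_2)$ we have $\E\norm{\vec v_j-\vec y}_2^2\leq4^{1-j}n$, which is also true for $j=0$. Consequently, $\vec y=\sum_{j\geq1}\vec a_j$ in $L^2$, and
\[
\left(\E\norm{\vec a_j}_2^2\right)^{1/2}\leq6\cdot2^{-j}\sqrt n.
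\]
Given the indices, $(\mathsf L_1)$ leaves at most $(2e4^j)^k(2e4^{j-1})^k=(e4^j)^{2k}\leq e^{5jk}$ possible values of $\vec a_j$. Let $Z_j$ be the positive part of $\inner{\vec s,\vec a_j}/\norm{\vec a_j}_2$, with $0/0=0$. A union bound in~\eqref{eq:hoeffding} over these values gives $\prob(Z_j^2>t)\leq\min\{1,e^{5jk-t/2}\}$. Integrating, $\E Z_j^2\leq10jk+2\leq22jd$. By the Cauchy--Schwarz inequality,
\[
\E\inner{\vec s,\vec y}\leq\sum_{j\geq1}\E\left(Z_j\norm{\vec a_j}_2\right)\leq6\sqrt{22\,dn}\,\sum_{j\geq1}2^{-j}\sqrt j\leq6\sqrt{44\,dn}<40\sqrt{dn},
\]
where we used $\sum_j2^{-j}\sqrt j\leq(\sum_j2^{-j}j)^{1/2}=\sqrt2$.
\end{proof}

\begin{remark}
The individual ingredients are known. Part~1 is the usual symmetrization, and Part~3 is a chaining sum in the manner of \citet{Dudley}; see \citet{Zou} for a recent one that also follows the maximizer. The count $(\mathsf L_1)$ is the sample compression argument of \citet{LW}. Property $(\mathsf L_2)$ is the leave-one-out bound of \citet{VC}, also known as the sampling lemma \citep{GW}; for its derivation from Helly's theorem, see \citet{CC}. \citet{BHMZ} use the same structure to bound the error of a single learned classifier. We have not seen $(\mathsf L_1)$ and $(\mathsf L_2)$ used in place of covering numbers to bound the supremum over all halfspaces.
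\end{remark}

\subsection{Concentration inequality for the halfspace median}

Given $\gamma,\kappa>0$, consider the following growth condition at a point $t_0\in\R$.
\begin{itemize}
\item[$(\mathsf A_2)$] $\abs{F(t)-F(t_0)}\geq\kappa\abs{t-t_0}$ whenever $\abs{t-t_0}<\gamma$.
\end{itemize}
\citet{BN} impose it at $t_0=0$ for location, and at $t_0=F^{-1}(3/4)$ for scatter. By the monotonicity of $F$, it yields $\abs{F(t)-F(t_0)}\geq\kappa\min\{\abs{t-t_0},\gamma\}$ for all $t$. Therefore,
\begin{equation}\label{eq:invert}
\abs{F(t)-F(t_0)}\leq\eta<\gamma\kappa\quad\text{implies}\quad\abs{t-t_0}\leq\eta/\kappa.
\end{equation}

\begin{theorem}\label{thm:loc}
Let $P$ be $\alpha$-symmetric and satisfy $(\mathsf A_2)$ at $0$. Let $Q$ be any distribution on $\R^d$, let $0\leq\varepsilon<1/3$ and $\delta\in(0,1)$, and draw $\vec X_1,\dots,\vec X_n$ from $(1-\varepsilon)P+\varepsilon Q$. Suppose that
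\begin{equation}\label{eq:n}
\eta=\frac{\varepsilon}{1-\varepsilon}+3r<\gamma\kappa.
\end{equation}
Then, with probability at least $1-\delta$, every maximizer $\widehat{\vec\mu}_n$ of $\D(\cdot;\widehat P_n)$, and in particular the sample halfspace median, satisfies
\[
\norm{\widehat{\vec\mu}_n-\vec\mu\hs}_\beta\leq\frac\eta\kappa\leq\frac{120}{\kappa}\left(\varepsilon+\sqrt{\frac dn}+\sqrt{\frac{\log(1/\delta)}{n}}\right).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:depth} and $(\mathsf A_2)$, the halfspace median of $P$ is $\vec\mu\hs=\vec 0$. Apply Lemma~\ref{lem:halfspaces} to the mixture itself. With probability at least $1-\delta$,
\begin{equation}\label{eq:sandwich}
(1-\varepsilon)P(H)-r\leq\widehat P_n(H)\leq(1-\varepsilon)P(H)+\varepsilon+r\quad\text{for all }H\in\mathcal H.
\end{equation}
On this event, \eqref{eq:depth} gives
\begin{equation}\label{eq:compare}
\frac{1-\varepsilon}{2}-r\leq\D(\vec 0;\widehat P_n)\leq\D(\widehat{\vec\mu}_n;\widehat P_n)\leq(1-\varepsilon)\left(1-F(\norm{\widehat{\vec\mu}_n}_\beta)\right)+\varepsilon+r.
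\end{equation}
Thus $0\leq F(\norm{\widehat{\vec\mu}_n}_\beta)-F(0)\leq(\varepsilon+2r)/(1-\varepsilon)\leq\eta$, and~\eqref{eq:invert} applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:loc} contains Theorem~4 of \citet{BN}. There, the probability is $1-2\delta$, the constant is likewise a multiple of $1/\kappa$, and the sample size has to satisfy
\[
\frac{\varepsilon}{1-\varepsilon}+C_1\sqrt{\frac dn}+C_2\sqrt{\frac{\log(1/\delta)}{n}}<\gamma\kappa.
\]
The constants computed in their supplement are $C_1>683$ and $C_2>5$, whereas~\eqref{eq:n} is the same condition with $120$ and $3/\sqrt2$. Our bound is uniform in $Q$, and depends on $P$ only through $\gamma$ and $\kappa$. The comparison~\eqref{eq:compare} is the sample form of \citet[formula~(20)]{ZJS}.
\end{remark}

\section{Scatter halfspace median under $\alpha$-symmetry}\label{sec:scatter}

Let $P$ be $\alpha$-symmetric, and write $G(t)=\prob(\abs{X_1}\leq t)=2F(t)-1$ for $t\geq0$. All that we need about the support of $P$ is the next lemma.

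\begin{lemma}\label{lem:strict}
If $0\leq a<b$ and $G(a)<1$, then $G(a)<G(b)$.
\end{lemma}

\begin{proof}
Otherwise $\prob(a<X_1<b)=0$ and $\prob(X_1>b)>0$. By~\eqref{eq:proj}, the function $\vec u\mapsto\inner{\vec X,\vec u}/\norm{\vec u}_\alpha$ then almost surely avoids $(a,b)$ at all rational $\vec u\neq\vec 0$. By continuity, it does so on the whole connected set $\R^d\setminus\{\vec 0\}$. It takes the values $X_1$ and $-X_1$, which is a contradiction when $X_1>b$.
\end{proof}

In particular, $G>0$ on $(0,\infty)$, so $\vec\mu\hs=\vec 0$ by~\eqref{eq:depth}. Also, $G$ attains each value in $(0,1)$ exactly once. From~\eqref{eq:shd} and~\eqref{eq:proj},
\begin{equation}\label{eq:rho}
\SD(\mat\Sigma;P)=\inf_{\vec u\neq\vec 0}\min\left\{G(\rho(\vec u)),1-G(\rho(\vec u))\right\},\qquad\rho(\vec u)=\frac{\sqrt{\vec u\T\mat\Sigma\vec u}}{\norm{\vec u}_\alpha}.
\end{equation}
The following result is Theorem~7 of \citet{BN}. We test the same directions as they do. One average then takes the place of their equivariance argument and their induction on the dimension.

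\begin{theorem}\label{thm:scatter}
Let $P$ be $\alpha$-symmetric and $c=d^{1/2-1/\alpha}$. The equation $F(c\sigma)-1/2=1-F(\sigma)$ has a unique solution $\sigma>0$. The matrix $\sigma^2\mat I$ is the only maximizer of $\SD(\cdot;P)$, and its depth is $\tau=2F(\sigma\min\{1,c\})-1$.\footnote{For $\alpha\leq2$, this is the value $2F(c\sigma)-1$ stated by \citet{BN}. For $\alpha>2$ that expression exceeds $1/2$, and should read $2F(\sigma)-1$, in agreement with Part~(ii) of their proof.}
\end{theorem}

\begin{proof}
The equation reads $G(c\sigma)+G(\sigma)=1$, and is solvable by continuity. At a solution both terms lie in $(0,1)$, so it is unique by Lemma~\ref{lem:strict}. The two terms are $\tau$ and $1-\tau$. By~\eqref{eq:rho}, $\SD(\mat\Sigma;P)\geq\tau$ therefore holds if and only if
\begin{equation}\label{eq:between}
\rho(\vec u)\ \text{lies in the closed interval between $\sigma$ and $c\sigma$ for all }\vec u\neq\vec 0.
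\end{equation}
The ratio $\norm{\vec u}_2/\norm{\vec u}_\alpha$ lies between $1$ and $c$, so $\sigma^2\mat I$ satisfies~\eqref{eq:between}. The choice $\vec u=\vec e_1$ shows that its depth is exactly $\tau$.

Conversely, let $\mat\Sigma=(\sigma_{i,j})$ satisfy~\eqref{eq:between}, and let $\alpha\leq2$, so that $c\leq1$. The direction $\vec e_i$ gives $\sigma_{i,i}\leq\sigma^2$, and each $\vec v\in\{-1,1\}^d$ gives $\vec v\T\mat\Sigma\vec v\geq d\sigma^2$. For $\vec v$ uniform on $\{-1,1\}^d$, we get
\[
d\sigma^2\leq\E\,\vec v\T\mat\Sigma\vec v=\sum_{i=1}^d\sigma_{i,i}\leq d\sigma^2.
\]
Hence $\sigma_{i,i}=\sigma^2$ for all $i$, and $\vec v\T\mat\Sigma\vec v=d\sigma^2$ for all $\vec v$. It follows that $2\sigma_{i,j}=\E(v_iv_j\,\vec v\T\mat\Sigma\vec v)=0$ for $i\neq j$. For $\alpha>2$, all these inequalities are reversed and the conclusion is the same.
\end{proof}

\section{The $\alpha$-scatter halfspace median of a contaminated sample}\label{sec:alpha}

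The \emph{$\alpha$-scatter halfspace depth} $\SD_\alpha$ of \citet{BN} is obtained by writing $\norm{\mat\Sigma^{1/2}\vec u}_\alpha$ in place of $\sqrt{\vec u\T\mat\Sigma\vec u}$ in~\eqref{eq:shd}. For $\alpha$-symmetric $P$, it is given by~\eqref{eq:rho} with $\rho$ replaced by
\[
\rho_{\mat\Sigma}(\vec u)=\norm{\mat\Sigma^{1/2}\vec u}_\alpha\big/\norm{\vec u}_\alpha.
\]
In the sample depth, we center the slabs at the population median $\vec\mu\hs=\vec 0$, as is done in the proof of their Theorem~10(iv). An estimated center is discussed in Remark~\ref{rem:center}.

At an eigenvector of $\mat\Sigma^{1/2}$, the function $\rho_{\mat\Sigma}$ equals the eigenvalue. For every $\sigma>0$, the operator norm thus obeys
\begin{equation}\label{eq:eigen}
\norm{\mat\Sigma^{1/2}-\sigma\mat I}_{\mathrm{op}}\leq\sup_{\vec u\neq\vec 0}\abs{\rho_{\mat\Sigma}(\vec u)-\sigma}.
\end{equation}
This inequality replaces the classification of the isometries of $\norm{\cdot}_\alpha$ used in their Theorem~11. It also turns their error bound into a bound in the operator norm.

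\begin{theorem}\label{thm:alpha}
Let $P$ be $\alpha$-symmetric and $\sigma=F^{-1}(3/4)$.
\begin{itemize}
\item[(i)] The only maximizer of $\SD_\alpha(\cdot;P)$ is $\sigma^2\mat I$, and its depth is $1/2$.
\item[(ii)] Let $(\mathsf A_2)$ hold at $\sigma$, and take $Q$, $\varepsilon$, $\delta$ and the sample as in Theorem~\ref{thm:loc}. Suppose that $\eta'=\varepsilon/(1-\varepsilon)+6r<2\gamma\kappa$. Then, with probability at least $1-\delta$, every maximizer $\widehat{\mat\Sigma}_n$ of $\SD_\alpha(\cdot;\widehat P_n)$ satisfies
\[
\sup_{\vec u\neq\vec 0}\abs{\rho_{\widehat{\mat\Sigma}_n}(\vec u)-\sigma}\leq\frac{\eta'}{2\kappa}\leq\frac{120}{\kappa}\left(\varepsilon+\sqrt{\frac dn}+\sqrt{\frac{\log(1/\delta)}{n}}\right).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The depth of $\mat\Sigma$ is at most $1/2$, with equality precisely when $\rho_{\mat\Sigma}$ is identically $\sigma$. By~\eqref{eq:eigen}, this means $\mat\Sigma=\sigma^2\mat I$, which proves~(i).

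A slab is a difference of two nested halfspaces, and the closure of its complement is a disjoint union of two halfspaces. On the event of Lemma~\ref{lem:halfspaces} for the mixture, \eqref{eq:sandwich} therefore holds for these sets with $2r$ in place of $r$. For any $\vec u\neq\vec 0$ and $t=\rho_{\widehat{\mat\Sigma}_n}(\vec u)$, we obtain
\[
\frac{1-\varepsilon}{2}-2r\leq\SD_\alpha(\sigma^2\mat I;\widehat P_n)\leq\SD_\alpha(\widehat{\mat\Sigma}_n;\widehat P_n)\leq(1-\varepsilon)\min\{G(t),1-G(t)\}+\varepsilon+2r.
\]
Thus $2\abs{F(t)-F(\sigma)}=\abs{G(t)-1/2}\leq\eta'$, and~\eqref{eq:invert} gives~(ii).
\end{proof}

\begin{remark}\label{rem:center}
Suppose that the slabs are centered at $\widehat{\vec\mu}_n$ instead. Assume in addition that Theorem~\ref{thm:loc} applies and that $F$ is $L$-Lipschitz. The $P$-mass of a slab becomes $F(m+t)-F(m-t)$, where $m=\inner{\widehat{\vec\mu}_n,\vec u}/\norm{\vec u}_\alpha$ satisfies $\abs m\leq\norm{\widehat{\vec\mu}_n}_\beta\leq\eta/\kappa$ on the same event. This mass is within $L\eta/\kappa$ of $G(t)$. The proof above then gives the first inequality in~(ii), with $\eta'+2L\eta/\kappa$ replacing $\eta'$ in both the hypothesis and the bound. We make no claim about an estimated center without such additional conditions.
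\end{remark}

\end{document}
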